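# The Minimax Excess Risk of Differentially Private Convex Learning with Sparsity-Inducing Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparsity-inducing norm limits what a learner has to estimate, so it should also limit the cost of privacy. We determine this cost. For every unconditional norm ball, every unconditional convex set of admissible gradients and every sample size, we find the minimax excess risk of $(\epsilon,\delta)$-differentially private convex risk minimization, up to a polylogarithmic factor. The result covers empirical and population risk. It includes all submodular, overlapping-group and hierarchical norms, and it extends to unitarily invariant matrix norms and to mixtures of the two kinds. The rate is an explicit packing number of the two sets. It is attained by iterated output perturbation of a lifted problem whose minimizer is stable in Hellinger distance. For submodular norms we obtain closed forms in terms of the set function.

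## 1 Introduction

Differential privacy restricts how much a trained model may depend on any one record, and this restriction costs accuracy. In convex risk minimization the cost depends on two sets: the set $\mathcal C$ of permitted parameters and the set $\mathcal G$ of possible gradients. In high dimension, $\mathcal C$ is usually the ball of a norm that promotes structured sparsity or low rank.

Kumar and Deisenroth [16] asked how such a norm affects the price of privacy. Like Talwar, Thakurta and Zhang [23], they gave upper bounds in terms of a Gaussian width. Matching upper and lower bounds have since been found for a few symmetric geometries, chiefly the $L_\alpha$ balls with $1\le\alpha\le2$. Structured norms are much more varied. They need not treat coordinates alike, and they need not admit a strongly convex regularizer of small range. To our knowledge, their optimal rates were not known.

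*Contribution.* (i) We give one formula for the minimax excess risk of every pair $(\mathcal C,\mathcal G)$ that is invariant under sign changes or, for matrix parameters, under left and right rotations. (ii) We give an algorithm that attains it up to logarithmic factors, and we prove that no private algorithm beats it by more than a constant. (iii) We evaluate the formula for submodular norms. For example, for any non-decreasing submodular $F$ and gradients of Euclidean norm at most one, the optimal excess empirical risk is

$$
\tilde\Theta\Big(\max_{A\ne\varnothing}\frac{\min\{\sqrt{|A|},\ |A|/(n\epsilon)\}}{F(A)}\Big).
$$

## 2 Background

Let $F:2^V\to\mathbb R$ be non-decreasing and submodular, with $F(\varnothing)=0$ and positive values on singletons. Its Lovász extension $f$ defines the norm $\Omega_\infty(\theta)=f(|\theta|)$, which satisfies $\Omega_\infty(1_A)=F(A)$. The dual unit ball is $|P|(F)=\{a:\sum_{j\in A}|a_j|\le F(A)\ \forall A\}$ [2]. This norm is *unconditional*, meaning that it ignores the signs of the coordinates.

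To treat vectors and matrices together, we split $\theta\in\mathbb R^p$ into blocks $\theta_b\in\mathbb R^{r_b\times q_b}$ with $r_b\le q_b$. A compact convex set with non-empty interior is *solid* if it is invariant under multiplying any single block by orthogonal matrices on either side. With $1\times1$ blocks, the solid sets are the unconditional norm balls. With one block, they are the unitarily invariant norm balls.

**Notation.** Let $V$ index the rows of all blocks. For a row $j$ of block $b$, put $q_j=q_b$ and $\omega_j=\omega_b=r_b+q_b$, so that $\sum_j\omega_j\le2p$. We write $\mathrm{sv}(\theta)\in\mathbb R_+^V$ for the singular values of the blocks, and $\mathrm{Diag}(u)$ for the parameter with diagonal blocks and diagonal entries $u$. For solid $\mathcal C$, let $\mathcal C_0=\{u\ge0:\mathrm{Diag}(u)\in\mathcal C\}$. All constants $c,C,c_i,C_i$, and those hidden in $O(\cdot)$, are universal.

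We use the following standard facts.

- **(F1)** [7] The set $\mathcal C_0$ is convex, downward closed and invariant under permutations within blocks. Any set $S$ with these properties is preserved by doubly substochastic matrices acting within blocks, and $\{\theta:\mathrm{sv}(\theta)\in S\}$ is convex. Solid sets are preserved when blocks are multiplied by contractions.
- **(F2)** [7] For solid $\mathcal G$, the norm $\|\theta\|:=\max_{a\in\mathcal G}\langle a,\theta\rangle$ equals $\max_{a\in\mathcal G_0}\sum_ja_j\,\mathrm{sv}_j(\theta)$.
- **(F3)** [24, Thm. 4.4.5] Let a $k\times k'$ matrix have independent centered entries that are standard Gaussian or bounded by one. With probability at least $1-2e^{-y^2}$, its operator norm is at most $C(\sqrt k+\sqrt{k'}+y)$.

**Problem definition.** Fix solid sets $\mathcal C$ and $\mathcal G$. A loss $l(\theta;d)$ is *admissible* if it is convex in $\theta\in\mathbb R^p$ with all subgradients in $\mathcal G$. Equivalently, it is convex and $1$-Lipschitz for $\|\cdot\|$. Given $D=(d_1,\dots,d_n)$, the empirical risk is $\mathcal L(\theta;D)=\frac1n\sum_il(\theta;d_i)$. For i.i.d. records, the population risk is $J(\theta)=\mathbb E\,l(\theta;d)$. We study

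$$
R_0=\inf\sup\ \mathbb E\,\mathcal L(\theta^{priv};D)-\min_{\mathcal C}\mathcal L(\cdot\,;D),
\qquad
R_1=\inf\sup\ \mathbb E\,J(\theta^{priv})-\min_{\mathcal C}J .
$$

The infimum is over $(\epsilon,\delta)$-private algorithms that know the loss and return $\theta^{priv}\in\mathcal C$. The supremum is over admissible losses, and over datasets or distributions respectively. The index $\chi\in\{0,1\}$ selects between the two problems.

## 3 Related work

**Definition 1 (Differential privacy).** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private if $\mathbb P[\mathcal A(D)\in E]\le e^\epsilon\,\mathbb P[\mathcal A(D')\in E]+\delta$ for all events $E$ and all $D,D'$ that differ in one record.

Table 1 lists the closest results.

| $\mathcal C$ | Loss | Excess risk | Status | Reference |
|---|---|---|---|---|
| $L_2$ ball | $L_2$-Lipschitz | $\frac{\sqrt p}{n\epsilon}+\frac\chi{\sqrt n}$ | tight | [3, 6] |
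| $L_\alpha$ ball, $\alpha<2$ | $L_\alpha$-Lipschitz | $\frac{\sqrt p}{n\epsilon}+\frac\chi{\sqrt n}$ | tight | [1, 5, 14] |
| $L_\alpha$ ball, $\alpha>2$ | $L_\alpha$-Lipschitz | $p^{\frac12-\frac1\alpha}\big(\frac{\sqrt p}{n\epsilon}+\frac\chi{\sqrt n}\big)$ | upper bound | [5, 14] |
| convex, diameter one | smooth, $L_2$-Lipschitz | $\frac{G_{\mathcal C}}{n\epsilon}+\frac\chi{\sqrt n}$ | upper bound | [22, 23] |
| submodular penalty | generalized linear | $\frac{G_{\lvert P\rvert(F)}}{\epsilon\sqrt n}$ | upper bound | [16] |
| any solid set | gradients in any solid set | Eq. (1) | tight | this work |

*Table 1: Excess risk up to logarithmic factors. $G$ denotes Gaussian width.*

Gopi et al. [14] give an upper bound for any norm in terms of the range of a strongly convex regularizer. They leave its optimality open even for $L_\alpha$ with $\alpha>2$. Guarantees that are optimal for each geometry are known for linear queries, up to logarithms of the universe size [19], and for unbiased mean estimation [20]. Smooth or generalized linear losses can be easier than general convex losses [1, 4, 15].

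Our proofs use several existing ideas. The algorithm builds on output perturbation [11], iterative localization [13], Moreau smoothing as used in [3], and generalization from stability [8]. The clipping cost below is a form of the classical $L_1+L_2$ splitting [18]. The lower bound uses fingerprinting [10], in the Beta-prior form of Steinke and Ullman [21]. Reducing an unconditional body to its hardest box goes back to Donoho, Liu and MacGibbon [12]. The new elements are the formula for the rate and the lifted problem that attains it.

## 4 Sparse private risk minimization

**Definition 2 (Packing).** Let $T,s,q$ be positive integers and let $\gamma>0$. A $(T,s,q,\gamma)$-*packing* consists of a vector $u\in\mathcal C_0$, vectors $a^1,\dots,a^T\in\mathcal G_0$, and disjoint sets $I_1,\dots,I_T\subseteq\{j:q\le q_j<2q\}$ of size $s$, such that $u_ja^g_j\ge\gamma/s$ for every $g$ and every $j\in I_g$. Define

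$$
\Gamma_\chi=\max_{\text{packings}}\ \gamma\cdot\min\Big\{1,\ \frac{T\sqrt{sq}}{n\epsilon}+\chi\sqrt{\frac Tn}\Big\}. \tag{1}
$$

For vector parameters, $q=1$. A packing describes $T$ independent subproblems of dimension about $sq$ and value $\gamma$, which must share the $n$ records. Our main result says that such packings are essentially the only source of difficulty.

**Theorem 1 (Minimax excess risk).** *Let $\mathcal C,\mathcal G$ be solid, $1/n\le\epsilon\le1$, $0<\delta\le c_0/n$ and $\Lambda=\log(np/\delta)$. For $\chi\in\{0,1\}$,*

$$
c\,\Gamma_\chi\ \le\ R_\chi\ \le\ C\Lambda^{13}\,\Gamma_\chi .
$$

Both directions use an exact penalty. For a compact convex set $Q$, let $\Pi_Q$ be a nearest-point map for $\|\cdot\|$, and put $l^Q(\theta;d)=\frac12\big(l(\theta;d)+\|\theta-\Pi_Q\theta\|\big)$.

**Proposition 1.** *If $l$ is admissible, then so is $l^Q$. For $\theta\in\mathbb R^p$ and $\theta'\in Q$,*

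$$
l(\Pi_Q\theta;d)-l(\theta';d)\le2\big(l^Q(\theta;d)-l^Q(\theta';d)\big).
$$

**Proof.** The distance to $Q$ is convex, $1$-Lipschitz and zero on $Q$. Moreover $l(\Pi_Q\theta;d)\le l(\theta;d)+\|\theta-\Pi_Q\theta\|$. ∎

### 4.1 Output perturbation

Each point of $\mathcal C$ has its own best allocation of noise to coordinates. This allocation depends on the point in a non-convex way, and the relevant point is private. We therefore optimize over a lifted convex variable that encodes a parameter together with an allocation. Each round releases the large part of the lifted minimizer. The remainder is passed to the next round, which works at a finer scale.

**Normalization.** Scaling a block of $\mathcal C$ by a positive number, and the same block of $\mathcal G$ by its inverse, changes neither $R_\chi$ nor $\Gamma_\chi$. Both quantities scale linearly with $\mathcal C$. We may therefore assume that $\max_{a\in\mathcal G_0}a_j=1$ for all $j$ and that $\Gamma_\chi=1$. Packings with $T=s=1$ then give $u_j\le n$ for $u\in\mathcal C_0$. In this subsection, $l$, $\mathcal L$ and $J$ refer to the penalized loss $l^{\mathcal C}$.

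**Clipping cost.** For $x,\kappa\ge0$, let $h(x,\kappa)=x^2/(x+\kappa)$, with $h(0,0)=0$, and let $\psi(x)=h(x,1)$. The function $h$ is jointly convex and positively homogeneous, hence subadditive. It increases in $x$ and decreases in $\kappa$. It also satisfies $x\le h(x,\kappa)+\kappa$, and $h(\lambda x,\kappa)\le\lambda^2h(x,\kappa)$ for $\lambda\ge1$. Put

$$
H(u,\kappa)=\max_{a\in\mathcal G_0}\sum_jh(u_ja_j,\kappa_j),\qquad
\mathcal U(\lambda,K,B)=\{\theta\in\lambda\mathcal C:\ H(\mathrm{sv}(\theta),K\omega)\le B\}.
$$

By (F1), $\mathcal U(\lambda,K,B)$ is convex.

**Schedule.** Let $M=\lceil\log_2(2p^2n^2)\rceil$, $\beta=C_1\Lambda^3$ and $B_1=1$. Define

$$
K_t=pn^22^{1-t},\quad\lambda_t=(1+\tfrac1M)^{t-1},\quad B_t'=B_t+\beta+1,\quad B_{t+1}=(1+\tfrac1M)^2B'_t,
$$

and $\mathcal U_t=\mathcal U(\lambda_t,K_t,B_t)$. For $t\le M+1$ we have $\lambda_t<3$, $K_t\ge1/(4p)$ and $B_t\le B:=B_{M+1}=O(\Lambda^4)$. We also have $K_{M+1}\le1/(2p)$. Finally, $\mathcal C\subseteq\mathcal U_1$, because $H(u,K_1\omega)\le pn^2/K_1=1$ on $\mathcal C_0$.

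**The lifted set.** Let $W$ be the set of integer powers of two in $[1/(6np),12np^2]$. Both $M$ and $|W|$ are $O(\Lambda)$. Let $\mathcal Z_t^0$ be the set of arrays $z\in\mathbb R_+^{V\times W}$ that satisfy

$$
z_{jw}\le2K_t\omega_j,\qquad\Big(\sum_wwz_{jw}\Big)_{j\in V}\in\lambda_t\mathcal C_0,\qquad\max_{a\in\mathcal G_0}\sum_{j,w}\psi(wa_j)z_{jw}\le B'_t. \tag{2}
$$

This set is convex, downward closed and invariant under permuting rows within a block.

A lifted variable is a family $Z=(Z_{bw})$ of positive semidefinite $\omega_b\times\omega_b$ matrices. A *frame* is a family $v=(v_j)_{j\in V}$ with $v_j\in\mathbb R^{\omega_j}$ that is orthonormal within each block. Write $z^v_{jw}=v_j^\top Z_{bw}v_j$ for $j$ in block $b$, and set

$$
\mathcal Z_t=\{Z:\ z^v\in\mathcal Z_t^0\text{ for every frame }v\}.
$$

This set is compact and convex. It contains zero and does not depend on the data. Let $[\cdot]_{12}$ denote the upper right $r_b\times q_b$ corner, and define

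$$
\Theta(Z)_b=2\sum_ww[Z_{bw}]_{12},\qquad
\mathrm{Ent}(Z)=\sum_{b,w}\mathrm{tr}\,Z_{bw}\log(p^2Z_{bw}),
$$

$$
\rho(Z,Y)^2=\sum_{b,w}\big\|\sqrt{Z_{bw}}-\sqrt{Y_{bw}}\big\|_F^2 .
$$

Let $e_j\in\mathbb R^{r_b}$ and $e'_j\in\mathbb R^{q_b}$ be orthonormal families in each block. The frames $v_j^\pm=(e_j,\pm e'_j)/\sqrt2$ are jointly orthonormal, and

$$
e_j^\top\Theta(Z)_b\,e_j'=\sum_ww\big(z_{jw}^{v^+}-z_{jw}^{v^-}\big). \tag{3}
$$

**Thresholding.** Fix a smooth function $\zeta:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. In round $t$, put

$$
\tau_b^2=\frac{K_t\omega_b}{8|W|},\qquad\varphi_b(x)=x^2\zeta(x/\tau_b),\qquad\Phi_b(x)=x^2-\varphi_b(x).
$$

These functions act on symmetric matrices through their eigenvalues.

> **Algorithm 1: Lifted output perturbation**
>
> If $\chi=0$, let $D_t=D$ and $n'=n$. If $\chi=1$, let $D_1,\dots,D_M$ be disjoint batches of size $n'=\lfloor n/M\rfloor$, and return $0$ if $n'=0$. Set $\theta_1=0$ and
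> $$\sigma_t=\frac{\sqrt{K_t}}{C_2\Lambda^{7/2}},\qquad\mu_t=\frac1{n'}\Big(\chi+\frac{C_3\Lambda^{13/2}}{\epsilon\sqrt{K_t}}\Big).$$
> For $t=1,\dots,M$:
> 1. Define $\tilde l(Z;d)=\min_{Y\in\mathcal Z_t}\{l(\theta_t+\Theta(Y);d)+\rho(Z,Y)^2\}$.
> 2. Compute $\hat Z^t=\arg\min_{Z\in\mathcal Z_t}\frac1{n'}\sum_{d\in D_t}\tilde l(Z;d)+\mu_t\,\mathrm{Ent}(Z)$.
> 3. Release $S_{bw}=\sqrt{\hat Z^t_{bw}}+\sigma_t(N_{bw}+N_{bw}^\top)/2$, where the $N_{bw}$ have fresh standard Gaussian entries.
> 4. Set $\theta_{t+1}=\theta_t+\Theta(\Phi(S))$.
>
> Return $\theta^{priv}=\Pi_{\mathcal C}\theta_{M+1}$.

The constants $C_1,C_2,C_3$ are chosen sufficiently large, in this order.

**Theorem 2 (Privacy guarantee).** *Algorithm 1 is $(\epsilon,\delta)$-differentially private.*

**Theorem 3 (Utility guarantee).** *Its expected excess risk is $O(\Lambda^{13}\Gamma_\chi)$.*

The proofs rest on four lemmas. The first turns the absence of large packings into clipping levels for each fixed parameter.

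**Lemma 1 (Clipping levels).** *For every $u\in3\mathcal C_0$ there is $\kappa\in\mathbb R_+^V$ with*

$$
H(u,\kappa)\le\beta,\qquad\sum_j\sqrt{\omega_j\kappa_j}\le\beta n\epsilon,\qquad\chi\sum_j\kappa_j\le\beta n .
$$

**Proof.** Since $H(3u,\kappa)\le9H(u,\kappa)$, we may assume $u\in\mathcal C_0$. Consider the $O(\Lambda^3)$ triples $(q,x,s)$ of powers of two with $1\le q,s\le p$, $1/(2p)\le x\le n$ and $xs>1$.

For each triple, call $I\subseteq\{j:q\le q_j<2q\}$ *heavy* if $|I|=s$ and some $a\in\mathcal G_0$ has $u_ja_j\ge x$ on $I$. Choose a maximal family of disjoint heavy sets. Let $T$ be its size and $V_{qxs}$ its union. If $T\ge1$, the family gives a packing with $\gamma=xs>1=\Gamma_\chi$. Hence

$$
xs\,T\sqrt{sq}\le n\epsilon,\qquad\chi\,x^2s^2T\le n .
$$

Let $\kappa_j=\max\{x^2s:j\in V_{qxs}\}$, with $\max\varnothing=0$. Each triple contributes at most $Ts\sqrt{4qx^2s}\le2n\epsilon$ to $\sum_j\sqrt{\omega_j\kappa_j}$. It contributes at most $\chi Tx^2s^2\le n$ to $\chi\sum_j\kappa_j$. This proves the last two bounds.

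Now fix $a\in\mathcal G_0$. The indices with $u_ja_j<1/p$ contribute at most one to $\sum_jh(u_ja_j,\kappa_j)$. The others fall into $O(\Lambda^2)$ classes of the form $\{j:q\le q_j<2q,\ x\le u_ja_j<2x\}$. Order a class by increasing $\kappa_j$. Let $j$ be its $i$-th element, and let $s$ be the largest power of two not exceeding $i$.

- If $xs\le1$, then $h(u_ja_j,\kappa_j)\le2x\le4/i$.
- If $xs>1$, the first $s$ elements form a heavy set, which meets $V_{qxs}$ by maximality. Thus $\kappa_j\ge x^2s$ and $h(u_ja_j,\kappa_j)\le4/s\le8/i$.

Each class therefore contributes $O(\Lambda)$. ∎

**Lemma 2 (Lifting).** *Every $\theta\in\mathcal U_t$ equals $\Theta(Z^\circ)$ for some $Z^\circ\in\mathcal Z_t$ with*

$$
\mu_t\big(\mathrm{Ent}(Z^\circ)-\min_{\mathcal Z_t}\mathrm{Ent}\big)=O(\Lambda^{12}).
$$

**Proof.** Let $u=\mathrm{sv}(\theta)$ and take $\kappa$ from Lemma 1. Put $\kappa_j'=\min\{K_t\omega_j,\ \kappa_j+1/(4p^2)\}$. Then $u_j/\kappa'_j\le12np^2$ and

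$$
H(u,\kappa')\le H(u,K_t\omega)+H(u,\kappa)\le B_t+\beta .
$$

Let $w_j$ be the largest element of $W$ not exceeding $u_j/\kappa_j'$. If there is none, let $w_j=\min W\le1/(3np)$. Put $z_j=u_j/w_j$. In both cases $z_j\le2\kappa'_j$.

Fix $a\in\mathcal G_0$. In the first case $z_j\ge\kappa'_j$, so $\psi(w_ja_j)z_j=h(u_ja_j,z_j)\le h(u_ja_j,\kappa_j')$. In the second case $\psi(w_ja_j)z_j\le u_jw_j\le1/p$. Hence the array with entries $z_j$ at $(j,w_j)$, and zero elsewhere, satisfies (2).

Form $v^+$ from the singular vectors of $\theta$. Define $Z^\circ_{bw}=\sum z_j\,v_j^+(v_j^+)^\top$, where the sum is over the rows $j$ of block $b$ with $w_j=w$. Then $\Theta(Z^\circ)=\theta$. In any frame $v$, the array of $Z^\circ$ is the image of the array above under the doubly substochastic matrices $(\langle v_i,v_j^+\rangle^2)_{ij}$. Thus $Z^\circ\in\mathcal Z_t$.

Since $\kappa_j'\le\min\{\sqrt{K_t\omega_j\kappa_j},\kappa_j\}+1/(4p^2)$, Lemma 1 gives

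$$
\sum_jz_j\le3\beta n\epsilon\sqrt{K_t},\qquad\chi\sum_jz_j\le3\beta n .
$$

We have $\mathrm{Ent}(Z^\circ)\le O(\Lambda)\sum_jz_j$. The inequality $x\log(p^2x)\ge-1/(ep^2)$ gives $\mathrm{Ent}\ge-|W|/p$, and $1/p\le2\sqrt{K_t}$. The entropy gap is therefore $O(\Lambda^4n\epsilon\sqrt{K_t})$, and also $O(\Lambda^4n)$ when $\chi=1$. Multiply by $\mu_t$ and use $n/n'\le2M$. ∎

**Lemma 3 (Stability).** *In round $t$, the function $\tilde l(\cdot\,;d)$ is convex, and for $Z,Z'\in\mathcal Z_t$,*

$$
0\le l(\theta_t+\Theta(Z);d)-\tilde l(Z;d)\le8B, \tag{4}
$$

$$
|\tilde l(Z;d)-\tilde l(Z';d)|\le8\sqrt B\,\rho(Z,Z')+\rho(Z,Z')^2. \tag{5}
$$

*For fixed $\theta_t$, replacing one record of $D_t$ moves $\hat Z^t$ by at most $16\sqrt B/(n'\mu_t)$ in the metric $\rho$.*

**Proof.** By Lieb's theorem [17], $\mathrm{tr}\sqrt Z\sqrt Y$ is jointly concave. Hence $\rho^2$ is jointly convex, and the partial minimum $\tilde l$ is convex.

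For $x,y,z\ge0$ we have

$$
x|z-y|\le\tfrac12(\sqrt z-\sqrt y)^2+2\psi(x)(z+y). \tag{6}
$$

For $x\ge1$, this follows from $x\le2\psi(x)$. For $x\le1$, bound the left side by $\frac12(\sqrt z-\sqrt y)^2+\frac12x^2(\sqrt z+\sqrt y)^2$ and use $x^2\le2\psi(x)$.

Let $Z,Y\in\mathcal Z_t$. Take an element of $\mathcal G$ with singular values $a_j$, and form $v^\pm$ from its singular vectors. By (3), its inner product with $\Theta(Z)-\Theta(Y)$ is at most $\sum_{\pm,j,w}wa_j|z_{jw}^{v^\pm}-y_{jw}^{v^\pm}|$. Joint orthonormality gives

$$
\sum_{\pm,j,w}\Big(\sqrt{z_{jw}^{v^\pm}}-\sqrt{y_{jw}^{v^\pm}}\Big)^2\le\sum_{\pm,j,w}\big\|(\sqrt{Z_{bw}}-\sqrt{Y_{bw}})v_j^\pm\big\|_2^2\le\rho(Z,Y)^2 .
$$

Applying (6) with $x=wa_j$, and then (2), yields

$$
\|\Theta(Z)-\Theta(Y)\|\le\tfrac12\rho(Z,Y)^2+8B. \tag{7}
$$

This proves the upper bound in (4). The lower bound follows by taking $Y=Z$.

If $Y$ attains the minimum defining $\tilde l(Z;d)$, then $\rho(Z,Y)^2\le\|\Theta(Z)-\Theta(Y)\|$. By (7), $\rho(Z,Y)\le4\sqrt B$. Using the same $Y$ for $Z'$ and applying the triangle inequality proves (5).

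For the last claim, give the old record weight $1-\alpha$ and the new record weight $\alpha$. Let $Z_\alpha$ minimize the resulting objective. The appendix shows that

$$
\tfrac12\mathrm{Ent}(Z)+\tfrac12\mathrm{Ent}(Y)-\mathrm{Ent}\big(\tfrac{Z+Y}2\big)\ge\tfrac14\rho(Z,Y)^2. \tag{8}
$$

Comparing $Z_\alpha$ with the midpoint of $Z_\alpha$ and $Y$ shows that the objective at $Y$ exceeds its minimum by at least $\frac{\mu_t}2\rho(Y,Z_\alpha)^2$. Add this inequality for $\alpha$ and for $\alpha+1/m$. With $\varrho=\rho(Z_\alpha,Z_{\alpha+1/m})$, inequality (5) gives

$$
\mu_t\varrho^2\le\frac2{n'm}\big(8\sqrt B\varrho+\varrho^2\big).
$$

Hence $\varrho\le16\sqrt B/(n'm\mu_t-2)$ for large $m$. Sum over the $m$ steps from $\alpha=0$ to $\alpha=1$, and let $m\to\infty$. ∎

**Lemma 4 (Localization).** *Let $\eta=c/(M|W|^{3/2})$ with $c$ small. Let $Z\in\mathcal Z_t$, and let $S_{bw}$ be symmetric with $\|S_{bw}-\sqrt{Z_{bw}}\|_{op}\le\eta\tau_b$ for all $b,w$. Then $\Theta(Z)-\Theta(\Phi(S))\in\mathcal U_{t+1}$.*

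**Proof.** Put $\mathcal U'=\mathcal U(\lambda_t,K_t/2,B'_t)$. We first observe that

$$
z\in\mathcal Z_t^0,\quad\sum_wz_{jw}\le\frac{K_t\omega_j}2,\quad\mathrm{sv}_j(\theta)\le\sum_wwz_{jw}\ \ \forall j\quad\Longrightarrow\quad\theta\in\mathcal U'. \tag{9}
$$

Indeed, monotonicity and subadditivity of $h$ give

$$
h(\mathrm{sv}_j(\theta)a_j,K_t\omega_j/2)\le\sum_wh(wa_jz_{jw},z_{jw})=\sum_w\psi(wa_j)z_{jw},
$$

and (2) applies.

Write $Z-\Phi(S)=Y+E$, where $Y=\varphi(\sqrt Z)$ and $E=\Phi(\sqrt Z)-\Phi(S)$.

*The term $Y$.* We have $0\preceq Y\preceq Z$, so $Y\in\mathcal Z_t$. Also $\|Y_{bw}\|_{op}\le4\tau_b^2=K_t\omega_b/(2|W|)$. Applying (3) with the singular vectors of $\Theta(Y)$ gives $\mathrm{sv}_j(\Theta(Y))\le\sum_wwy^{v^+}_{jw}$. By (9), $\Theta(Y)\in\mathcal U'$.

*The term $E$.* We show that $E$ has small norm and low rank. For symmetric $X,X'$ we have $\|e^{i\xi X}-e^{i\xi X'}\|_{op}\le|\xi|\,\|X-X'\|_{op}$. Fourier inversion of the smooth, compactly supported function $x^2\zeta(x)$ therefore gives

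$$
\|\varphi_b(X)-\varphi_b(X')\|_{op}\le C\tau_b\|X-X'\|_{op}.
$$

By (2), $\|\sqrt{Z_{bw}}\|_{op}\le4\sqrt{|W|}\,\tau_b$. Hence $\|Z_{bw}-S_{bw}^2\|_{op}\le9\sqrt{|W|}\,\eta\tau_b^2$. Together these give

$$
\|E_{bw}\|_{op}\le C_4\sqrt{|W|}\,\eta\tau_b^2 .
$$

Let $k_{bw}$ be the number of eigenvalues of $\sqrt{Z_{bw}}$ above $\tau_b/2$. The function $\Phi_b$ vanishes on $[-\tau_b,\tau_b]$, and $\eta\le1/2$. By Weyl's inequality, both terms of $E_{bw}$ have rank at most $k_{bw}$.

Fix $w$. Let $u_j^w=w\tau_b^2/4$ on the first $\min(k_{bw},r_b)$ rows of each block $b$, and let $u^w_j=0$ elsewhere. Take the frame $v$ of leading eigenvectors of the matrices $Z_{bw}$. The array with entries $u^w_j/w$ in column $w$, and zero elsewhere, lies below $z^v$. By (9), $\mathrm{Diag}(u^w)\in\mathcal U'$.

Each block $2w[E_{bw}]_{12}$ has rank at most $2k_{bw}$. Splitting its singular value decomposition in two writes $(2w[E_{bw}]_{12})_b$ as a sum of two elements of $8C_4\sqrt{|W|}\,\eta\,\mathcal U'$. Summing over $w$ gives

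$$
\Theta(E)\in16C_4|W|^{3/2}\eta\,\mathcal U'\subseteq\tfrac1M\mathcal U'.
$$

Thus $\Theta(Y+E)\in(1+\frac1M)\mathcal U'\subseteq\mathcal U_{t+1}$. ∎

**Proof of Theorem 2.** The center $\theta_t$ is a function of earlier releases. By Lemma 3, round $t$ post-processes a Gaussian mechanism with Euclidean sensitivity $\Delta_t=16\sqrt B/(n'\mu_t)$. Our parameters give $\Delta_t/\sigma_t=O(C_2\epsilon/(C_3\Lambda))$.

An adaptive composition of such mechanisms is $(\xi+2\sqrt{\xi\log(1/\delta)},\delta)$-private, where $\xi=\sum_t\Delta_t^2/(2\sigma_t^2)$ [9]. For large $C_3$ we have $\xi\le\epsilon^2/(16\Lambda)$, which suffices. ∎

**Proof of Theorem 3.** If $\chi=1$ and $n<M$, Lemma 1 and (F2) give $\|\theta\|\le\beta+\beta n=O(\Lambda^4)$ on $\mathcal C$. Returning zero then suffices.

Otherwise, by (F3) and a union bound, all noise matrices have norm $O(\sigma_t\sqrt{\omega_b\Lambda})\le\eta\tau_b$ with probability at least $1-1/(np)$. The excess risk never exceeds $2np$, so the failure event contributes at most two. The noise is independent of the data. We condition on any value of it that satisfies these bounds.

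Let $\vartheta_0$ minimize the relevant risk over $\mathcal C$, and put $\vartheta_t=\theta_t+\Theta(\hat Z^t)$. Lemma 4 and the inclusion $\mathcal C\subseteq\mathcal U_1$ give

$$
\vartheta_{t-1}-\theta_t\in\mathcal U_t\qquad(1\le t\le M+1).
$$

In round $t$, compare $\hat Z^t$ with the lift $Z^\circ$ of $\vartheta_{t-1}-\theta_t$ from Lemma 2. Optimality of $\hat Z^t$ and (4) give

$$
\frac1{n'}\sum_{d\in D_t}\tilde l(\hat Z^t;d)\le\frac1{n'}\sum_{d\in D_t}l(\vartheta_{t-1};d)+O(\Lambda^{12}). \tag{10}
$$

If $\chi=0$, another use of (4) gives $\mathcal L(\vartheta_t;D)\le\mathcal L(\vartheta_{t-1};D)+O(\Lambda^{12})$.

If $\chi=1$, condition also on the earlier batches. This fixes $\theta_t$ and $\vartheta_{t-1}$. Since $n'\mu_t\ge1$, replacing one record moves $\hat Z^t$ by at most $16\sqrt B$. By (5), it changes $\tilde l(\hat Z^t;d)$ by at most $384B$ for every $d$. Exchanging a training record with a fresh one shows that the expected generalization gap of $\tilde l$ is at most $384B$ [8]. Hence (10) and (4) give $\mathbb EJ(\vartheta_t)\le\mathbb EJ(\vartheta_{t-1})+O(\Lambda^{12})$.

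In either case, $\vartheta_M$ has expected excess risk $O(\Lambda^{13})$. Since $\vartheta_M-\theta_{M+1}\in\mathcal U_{M+1}$, fact (F2) and the inequality $x\le h(x,\kappa)+\kappa$ give

$$
\|\vartheta_M-\theta_{M+1}\|\le B+K_{M+1}\sum_j\omega_j\le B+1 .
$$

The same risk bound therefore holds for $\theta_{M+1}$. Proposition 1 transfers it to $\theta^{priv}$ and the original loss. ∎

### 4.2 Lower bound

**Theorem 4.** *Under the assumptions of Theorem 1, $R_\chi\ge c\,\Gamma_\chi$.*

**Proof.** Fix a packing. We may assume $T\le n$, because the minimum in (1) already equals one at $T=n$. Shrink each $a^g$ so that it vanishes outside $I_g$ and satisfies $u_ja_j^g=\gamma/s$ on $I_g$.

Call $U\in\mathbb R^p$ a *contraction* if each of its blocks has operator norm at most one. Let $u\cdot U$ denote $U$ with row $j$ multiplied by $u_j$. The set $Q=\{u\cdot U:U\text{ a contraction}\}$ is a compact convex subset of $\mathcal C$. Running an algorithm on $l^Q$ and projecting its output onto $Q$ at most doubles its excess risk, by Proposition 1. It thus suffices to prove the bound over $Q$.

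Each record will be a contraction $X$ supported on the rows of one set $I_g$. Its loss is

$$
l(\theta;X)=-\langle a^g\cdot X,\theta\rangle,\qquad\text{so that}\qquad l(u\cdot U;X)=-\frac\gamma s\langle X,U\rangle .
$$

This loss is admissible. We regard the output of the algorithm as a contraction $U$.

*The privacy term.* Let $m$ have independent uniform $[-1,1]$ entries on the rows in $\bigcup_gI_g$, and zeros elsewhere. Let $m_g$ be its restriction to $I_g$. Put

$$
k=\min\{c_2\sqrt{sq}/\epsilon,\ n/T\}.
$$

Independently, each record has type $g$ with probability $k/n$ for each $g$, and is zero otherwise. A record of type $g$ draws an array $\Xi$ of independent signs on the rows $I_g$, with mean $m_g$. Let a bar denote zeroing every block whose operator norm exceeds $c_1\sqrt q$. The record is $X=\bar\Xi/(c_1\sqrt q)$, and our comparator is $U^*=\bar m/(c_1\sqrt q)$.

Marginally, $m$ and $\Xi$ each have independent centered entries, and their nonzero blocks are at most $2q\times2q$. By (F3), we can choose $c_1\ge1$ so that each such block is zeroed with probability at most $1/(100c_1)$. Put $\nu=s\sqrt q/c_1$. The rows of a contraction have Euclidean norm at most one. Hence, for any random contraction $U$,

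$$
\mathbb E|\langle\Xi-\bar\Xi,U\rangle|\le\frac\nu{50},\qquad\text{while}\qquad\mathbb E\langle\Xi,U^*\rangle=\mathbb E\langle m_g,U^*\rangle\ge\Big(\frac13-\frac1{100}\Big)\nu. \tag{11}
$$

Now let $U$ be the private output, and condition on the types. Let $\Xi_1,\dots,\Xi_{k_g}$ be the arrays of type $g$. The posterior mean of $m_g$ given all the arrays is $\sum_i\Xi_i/(k_g+2)$. Therefore

$$
\sum_i\mathbb E\langle\Xi_i,U\rangle=(k_g+2)\,\mathbb E\langle m_g,U\rangle,\qquad\sum_i\mathbb E\langle\Xi_i-m_g,U\rangle=2\,\mathbb E\langle m_g,U\rangle. \tag{12}
$$

Let $U'$ be the output when $\Xi_i$ is resampled given $m$. Then $\langle\Xi_i-m_g,U'\rangle$ has mean zero and variance at most $s$. Both it and $\langle\Xi_i-m_g,U\rangle$ are bounded by $3s\sqrt q$ in absolute value. Integrating the privacy inequality over their positive and negative tails gives

$$
\mathbb E\langle\Xi_i-m_g,U\rangle\le\sinh(\epsilon)\sqrt s+6\delta s\sqrt q\le2\epsilon\sqrt s+6\delta s\sqrt q=:\Delta .
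$$

Since $k\delta\le c_0$, small choices of $c_0$ and $c_2$ ensure $k\Delta/2\le\nu/40$. Average (12) over the types, using $\mathbb Ek_g=k$ and $\mathbb Ek_g^2\le k^2+k$. This gives

$$
\mathbb E\langle m_g,U\rangle\le\frac\nu{40},\qquad\frac1k\,\mathbb E\sum_i\langle\Xi_i,U\rangle\le\frac{(k+3)\Delta}2 .
$$

The first bound controls the value of $U$ on a fresh record. The second controls its value on the training records, and is at most $\nu/10$ when $k\ge1$. By (11), $U^*$ beats $U$ by at least $\nu/6$ per nonzero record, in expectation. The expected excess risk is thus at least

$$
\frac{Tk}n\cdot\frac\gamma{sc_1\sqrt q}\cdot\frac\nu6\ \ge\ c\,\gamma\min\Big\{1,\frac{T\sqrt{sq}}{n\epsilon}\Big\}.
$$

This holds for population risk in all cases, and for empirical risk when $k\ge1$.

*The empirical case $k<1$.* Here $\sqrt{sq}/\epsilon<1/c_2$, so a bound of order $\gamma T/n$ suffices. Draw independent uniform signs $\xi_g$. Use one record $\xi_g\mathrm{Diag}(1_{I_g})$ for each $g$, and pad with zeros. Put

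$$
y_g=\langle\mathrm{Diag}(1_{I_g}),U\rangle/s\in[-1,1].
$$

A diagonal contraction achieves $y_g=\xi_g$ for all $g$. For a private algorithm, flipping $\xi_g$ changes the output law by at most $1-e^{-\epsilon}+\delta\le3/4$ in total variation. Hence $\mathbb E\,\xi_gy_g\le3/4$, and the excess risk is at least $\gamma T/(4n)$.

*The statistical term.* Keep $\xi_g$ and $y_g$, and let $\alpha=\frac14\sqrt{T/n}$. Each record picks $g$ uniformly and equals $\pm\mathrm{Diag}(1_{I_g})$, with a sign of mean $\alpha\xi_g$. Flipping $\xi_g$ changes the law of the sample by at most $3n\alpha^2/T=3/16$ in Kullback–Leibler divergence. Pinsker's inequality gives $\mathbb E\,\xi_gy_g\le1/2$. The expected excess population risk is therefore

$$
\frac{\gamma\alpha}T\sum_g(1-\mathbb E\,\xi_gy_g)\ge\frac\gamma8\sqrt{\frac Tn}.
$$

For $\chi=1$, take the larger of the privacy and statistical bounds. ∎

Theorems 2, 3 and 4 together prove Theorem 1.

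### 4.3 Submodular norms

We now evaluate (1). The symbol $\asymp$ hides only universal constants.

**Corollary 1.** *Let $\mathcal C$ be the unit ball of $\Omega_\infty$.*

*(a) If $\mathcal G$ is the unit $L_\alpha$ ball with $2\le\alpha\le\infty$, then*

$$
\Gamma_\chi\asymp\max_{A\neq\varnothing}\ \frac{|A|^{1-1/\alpha}}{F(A)}\min\Big\{1,\frac{\sqrt{|A|}}{n\epsilon}+\frac\chi{\sqrt n}\Big\}.
$$

*(b) Let $F$ be the rank function of a matroid without loops. If $\mathcal G=|P|(F)$, so that the losses are $1$-Lipschitz for $\Omega_\infty$, then*

$$
\Gamma_\chi\asymp\min\Big\{1,\ \max_{A\neq\varnothing}\Big(\frac{|A|}{n\epsilon\sqrt{F(A)}}+\chi\sqrt{\frac{|A|}{nF(A)}}\Big)\Big\}.
$$

**Proof.** We use that $1_A/F(A)\in\mathcal C_0$, and that $\min_{j\in A}u_j\le1/F(A)$ for every $u\in\mathcal C_0$.

(a) For the lower bound, take $T=1$, $u=1_A/F(A)$ and $a^1=|A|^{-1/\alpha}1_A$.

Conversely, in any packing at least half the elements of each $I_g$ have $a_j^g\le(2/s)^{1/\alpha}$. Let $A$ collect these elements, so that $|A|\ge Ts/2$. Then

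$$
\gamma\le\frac{2^{1/\alpha}s^{1-1/\alpha}}{F(A)}\le\frac{2|A|^{1-1/\alpha}}{\sqrt T\,F(A)} .
$$

Substitute this into (1) and use $\sqrt{Ts}\le\sqrt{2|A|}$.

(b) Given a packing, put $A=\bigcup_gI_g$. Duality gives $\gamma\le1$, and $a_j^g\le1$ gives $\gamma\le s/F(A)$. Hence $\gamma\le\min\{1,\sqrt{s/F(A)}\}$. Together with $|A|=Ts$, this yields the upper bound.

For the lower bound, let $A$ maximize either $|A|/\sqrt{F(A)}$ or $|A|/F(A)$. Every subset containing at least half of $A$ then has rank at least $F(A)/4$. We can therefore greedily remove $T\ge|A|/(2s)$ disjoint independent sets of size $s=\lceil F(A)/4\rceil$. With $u=1_A/F(A)$ and $a^g=1_{I_g}$, they form a packing with $\gamma\ge1/4$. The two choices of $A$ give the two terms. ∎

The case $\alpha=2$ of part (a) is the geometry of [16]. For the Lasso, $F(A)=|A|$, it gives $1/(n\epsilon)+\chi/\sqrt n$, although $G_{|P|(F)}$ is of order $p$. For overlapping or hierarchical groups, $F(A)$ is the total weight of the groups that meet $A$.

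The proof of (a) also applies to the norm $f(\mathrm{sv}(\theta))$ when all blocks have $q$ columns and $F$ is symmetric within blocks. The only change is that $\sqrt{|A|}$ becomes $\sqrt{q|A|}$. For example, the trace norm with gradients bounded in Frobenius norm has $\Gamma_\chi\asymp\min\{1,\sqrt q/(n\epsilon)+\chi/\sqrt n\}$.

## 5 Conclusion and future work

For solid parameter and gradient sets, the minimax excess risk of private convex learning is determined, up to logarithmic factors, by how many disjoint subproblems of each size the two sets contain. One output perturbation algorithm attains this rate in every such geometry.

Several questions remain open.

- The exponent of the logarithm has not been optimized.
- Algorithm 1 solves $O(\log(np))$ convex programs of polynomial dimension. However, the last constraint in (2) maximizes a convex function over $\mathcal G_0$, and we do not claim polynomial running time.
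- The lower bound uses a non-smooth penalty, so it does not determine the rate for smooth losses.
- Norms that are not solid, such as total variation on a general graph, are not covered.

## References

[1] H. Asi, V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: optimal rates in $\ell_1$ geometry. ICML, 2021.

[2] F. Bach. Structured sparsity-inducing norms through submodular functions. NIPS, 2010.

[3] R. Bassily, V. Feldman, K. Talwar, A. Thakurta. Private stochastic convex optimization with optimal rates. NeurIPS, 2019.

[4] R. Bassily, C. Guzmán, M. Menart. Differentially private stochastic optimization: new results in convex and non-convex settings. NeurIPS, 2021.

[5] R. Bassily, C. Guzmán, A. Nandi. Non-Euclidean differentially private stochastic convex optimization. COLT, 2021.

[6] R. Bassily, A. Smith, A. Thakurta. Private empirical risk minimization: efficient algorithms and tight error bounds. FOCS, 2014.

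[7] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[8] O. Bousquet, A. Elisseeff. Stability and generalization. JMLR, 2002.

[9] M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.

[10] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.

[11] K. Chaudhuri, C. Monteleoni, A. Sarwate. Differentially private empirical risk minimization. JMLR, 2011.

[12] D. Donoho, R. Liu, B. MacGibbon. Minimax risk over hyperrectangles, and implications. Annals of Statistics, 1990.

[13] V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: optimal rates in linear time. STOC, 2020.

[14] S. Gopi, Y. T. Lee, D. Liu, R. Shen, K. Tian. Private convex optimization in general norms. SODA, 2023.

[15] P. Jain, A. Thakurta. (Near) dimension independent risk bounds for differentially private learning. ICML, 2014.

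[16] K. S. Sesh Kumar, M. P. Deisenroth. Differentially private empirical risk minimization with sparsity-inducing norms. arXiv preprint, 2019.

[17] E. Lieb. Convex trace functions and the Wigner–Yanase–Dyson conjecture. Advances in Mathematics, 1973.

[18] S. Montgomery-Smith. The distribution of Rademacher sums. Proceedings of the AMS, 1990.

[19] A. Nikolov, K. Talwar, L. Zhang. The geometry of differential privacy: the sparse and approximate cases. STOC, 2013.

[20] A. Nikolov, H. Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. arXiv:2301.13850.

[21] T. Steinke, J. Ullman. Tight lower bounds for differentially private selection. FOCS, 2017.

[22] J. Su, C. Zhao, D. Wang. Differentially private stochastic convex optimization in (non)-Euclidean space revisited. arXiv:2303.18047.

[23] K. Talwar, A. Thakurta, L. Zhang. Private empirical risk minimization beyond the worst case: the effect of the constraint set geometry. arXiv:1411.5417.

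[24] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## Appendix: Derivation of the entropy inequality

It suffices to prove (8) for one pair of positive semidefinite matrices $Z,Y$. Let $X=(Z+Y)/2$, and restrict all three matrices to the range of $X$. Put

$$
\mathrm{KL}(Z\|X)=\mathrm{tr}(Z\log Z-Z\log X-Z+X).
$$

The linear terms cancel, so the left side of (8) equals $\frac12\mathrm{KL}(Z\|X)+\frac12\mathrm{KL}(Y\|X)$.

The inequality $\log y\ge1-1/y$ at $y=\sqrt{z/x}$ gives $z\log(z/x)-z+x\ge(\sqrt z-\sqrt x)^2$. Let $(z_i,e_i)$ and $(x_k,e_k')$ be the eigenpairs of $Z$ and $X$. Then

$$
\mathrm{KL}(Z\|X)=\sum_{i,k}\langle e_i,e_k'\rangle^2\Big(z_i\log\frac{z_i}{x_k}-z_i+x_k\Big)\ge\sum_{i,k}\langle e_i,e_k'\rangle^2(\sqrt{z_i}-\sqrt{x_k})^2=\rho(Z,X)^2 .
$$

The same bound holds for $Y$. The triangle inequality gives $\frac12\rho(Z,X)^2+\frac12\rho(Y,X)^2\ge\frac14\rho(Z,Y)^2$, which proves (8). ∎
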